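# Sharp Stability of the Optimal Completion of Incomplete Pairwise Comparison Matrices

Claude

*Autonomous unpublished manuscript*

Abstract – **The completion of an incomplete pairwise comparison matrix that minimizes the Perron eigenvalue is known to be unique exactly when the graph of the comparisons is connected. This theorem is strengthened to a global inequality. If the graph is connected, with $n$ vertices and algebraic connectivity $\mu$, and the known entries lie in $[1/S,S]$, then the eigenvalue of any completion $\mathbf x$ exceeds the minimum by at least $\mu\|\log\mathbf x-\log\mathbf x^*\|^2/(c^2n^2)$, where $\mathbf x^*$ is the optimum and $c=(S+1/S)/2$. For every $S$, the factor $c^{-2}$ is the best one valid for all graphs. Single entries and the weight vector are bounded as well. For a fixed connected, non-complete graph, the best constant has order $1$, $S^{-1}$ or $S^{-2}$ as $S\to\infty$, and the graphs of each kind are characterized. As an application, the number of comparisons that a deterministic procedure needs to guarantee a given accuracy of the weights is found in an asymptotic regime of large, nearly consistent matrices.**

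Keywords – **Incomplete pairwise comparison matrix, eigenvalue optimization, quadratic growth, algebraic connectivity**

## I. INTRODUCTION

The weights of $n$ criteria in a decision model are often derived from a pairwise comparison matrix [20], that is, a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. The Eigenvector Method takes as weights the right Perron vector $\mathbf w(\mathbf A)$, which belongs to the Perron eigenvalue $\lambda_{\max}(\mathbf A)$. One has $\lambda_{\max}\ge n$, and inconsistency is measured by $CI=(\lambda_{\max}-n)/(n-1)$.

In an incomplete matrix [14], only the pairs $i<j$ of a set $E$ are compared. They form a graph $G=(V,E)$ on $V=\{1,\dots,n\}$ with $m$ edges. The set of the $d$ missing pairs is denoted by $\bar E$. Writing $x_{ij}>0$ and $1/x_{ij}$ in the missing positions gives a complete matrix $\mathbf A(\mathbf x)$. Following Shiraishi, Obata and Daigo [21], the completion is chosen by solving

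$$\lambda^*=\min\{\lambda_{\max}(\mathbf A(\mathbf x))\mid \mathbf x>\mathbf 0\}.\tag{1}$$

Bozóki, Fülöp and Rónyai [6,7] proved that the solution of (1) is unique if and only if $G$ is connected. For a graph with $s$ components, they showed that the logarithms of the solutions form an affine set of dimension $s-1$. Their proof rests on Kingman's convexity theorem [17]. Like other strict convexity results for the Perron eigenvalue [4], it is qualitative.

Later work treats interval constraints [23], inconsistency thresholds [1,3], a lexicographic completion with the same uniqueness criterion [2], and the coincidence with the logarithmic least squares completion for $n\le4$ [9]. The recent survey [10] states the uniqueness theorem in its original form. Algebraic connectivity and effective resistance are known to govern statistical errors in least squares ranking [19] and in the Bradley–Terry model [16]. I know of no corresponding bound for (1).

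The aim of this paper is to determine how far a nearly optimal completion can be from the optimal one. The question matters because the matrix that the decision maker would have given in full is itself a completion, usually not the optimal one. Theorems 1 and 2 give bounds that hold for all completions and contain the two results on (1) quoted above. Theorems 3 and 4 describe the best constant. Theorem 5 gives an asymptotic worst-case answer to the question, raised in [6], of how many comparisons are needed.

Throughout, $n\ge3$, $d\ge1$, the known entries lie in $[1/S,S]$, and

$$c=(S+1/S)/2 .$$

Every incomplete matrix satisfies the assumption on the entries for some $S\ge1$. On Saaty's scale, $S=9$ and $c=41/9$.

## II. METHODOLOGY

### Graph representation

Let $\mathbf L$ be the Laplace matrix of $G$, so that $\mathbf h^T\mathbf L\mathbf h=\sum_E(h_i-h_j)^2$. The following quantities are used.

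- The algebraic connectivity $\mu$ is the second smallest eigenvalue of $\mathbf L$. It is positive exactly when $G$ is connected [11].
- $\mu_+$ is the smallest positive eigenvalue of $\mathbf L$, with $\mu_+=n$ if $E=\emptyset$.
- For connected $G$, the effective resistance $R_{ij}$ is the least number such that $(h_i-h_j)^2\le R_{ij}\,\mathbf h^T\mathbf L\mathbf h$ for all $\mathbf h$.
- $\rho$ is the spectral radius of the adjacency matrix $\mathbf M$. It satisfies $\rho\le\min\{n-1,\sqrt{2m}\}$.

Write $\|\mathbf h\|_\circ^2=\sum_i(h_i-\bar h)^2$, where $\bar h$ is the mean of the $h_i$. Then $\mathbf h^T\mathbf L\mathbf h\ge\mu\|\mathbf h\|_\circ^2$. Logarithms and exponentials of vectors are taken componentwise.

A vector $\boldsymbol\delta\in\mathbb R^{\bar E}$ is regarded as an antisymmetric array that vanishes on $E$. Norms of antisymmetric arrays are Euclidean norms over the pairs $i<j$. For $\mathbf h\in\mathbb R^n$, define

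$$\eta_{ij}(\boldsymbol\delta,\mathbf h)=\delta_{ij}-h_i+h_j,\qquad Q(\boldsymbol\delta)=\min_{\mathbf h}\|\boldsymbol\eta(\boldsymbol\delta,\mathbf h)\|^2 .$$

Let $T\subseteq\mathbb R^{\bar E}$ consist of the vectors $\delta_{ij}=h_i-h_j$ with $\mathbf h$ constant on each of the $s$ components of $G$.

**Lemma 1:** $Q$ is a positive semidefinite quadratic form. Its kernel is $T$, which has dimension $s-1$, and its positive eigenvalues are at least $\mu_+/n$. If $G$ is connected, then the smallest eigenvalue of $Q$ equals $\mu/n$, and for every missing pair

$$\min\{Q(\boldsymbol\delta)\mid\delta_{ij}=1\}=1/(1+R_{ij}).$$

*Proof:* Let $\mathbf D$ have the columns $\mathbf e_i-\mathbf e_j$, $(i,j)\in\bar E$. Then

$$\|\boldsymbol\eta\|^2=\|\boldsymbol\delta\|^2-2\mathbf h^T\mathbf D\boldsymbol\delta+n\|\mathbf h\|_\circ^2 .$$

Since $\mathbf D\boldsymbol\delta\perp\mathbf 1$, it follows that $Q(\boldsymbol\delta)=\|\boldsymbol\delta\|^2-\|\mathbf D\boldsymbol\delta\|^2/n$.

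The matrix $\mathbf D^T\mathbf D$ has the same nonzero eigenvalues as $\mathbf D\mathbf D^T=n\mathbf I-\mathbf 1\mathbf 1^T-\mathbf L$. Hence the eigenvalues of $Q$ other than $1$ are, with multiplicity, the numbers $\nu/n$, where $\nu<n$ is an eigenvalue of $\mathbf L$ on $\mathbf 1^\perp$. No eigenvalue of $\mathbf L$ exceeds $n$, and $\mu<n$ because $\mathbf D\ne\mathbf 0$. Moreover, $\boldsymbol\eta=\mathbf 0$ is solvable for $\mathbf h$ exactly when $\boldsymbol\delta\in T$. This proves the claims on the kernel and the eigenvalues.

For the last claim, the other coordinates of $\boldsymbol\delta$ can be chosen to make the corresponding terms of $\|\boldsymbol\eta\|^2$ zero. With $t=h_i-h_j$, the minimum becomes $\min_t\{t^2/R_{ij}+(1-t)^2\}=1/(1+R_{ij})$. ∎

### Symmetrization of a complete matrix

In this subsection $\mathbf A$ is complete. Let $\lambda=\lambda_{\max}(\mathbf A)$, and let $\mathbf u,\mathbf w$ be left and right Perron vectors with $\mathbf u^T\mathbf w=1$. Put

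$$p_i=\sqrt{u_iw_i},\qquad z_i=\sqrt{w_i/u_i},\qquad \theta_{ij}=\log(a_{ij}z_j/z_i),\qquad g_{ij}=2p_ip_j\sinh\theta_{ij}.$$

The arrays $\boldsymbol\theta$ and $\mathbf g$ are antisymmetric. The unit vector $\mathbf p$ is both a left and a right Perron vector of $[e^{\theta_{ij}}]$. Adding and subtracting the two eigenvector equations gives

$$\sum_jp_j\cosh\theta_{ij}=\lambda p_i,\qquad \sum_jg_{ij}=0\qquad(i\in V).\tag{2}$$

The next lemma is a quantitative form of Kingman's convexity for reciprocal matrices. Averaging with the weights $u_iw_i$ is the device of the Friedland–Karlin inequality [13]. For consistent $\mathbf A$, the identity reduces to Saaty's expression of $\lambda_{\max}-n$ by the errors of the entries [20]. The derivative formula is Harker's [15].

**Lemma 2:** Let $\mathbf B$ be another complete pairwise comparison matrix. Put $\delta_{ij}=\log(b_{ij}/a_{ij})$, $\boldsymbol\psi=\log\mathbf w(\mathbf B)-\log\mathbf w(\mathbf A)$ and $\eta_{ij}=\delta_{ij}-\psi_i+\psi_j$. Then

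$$\begin{aligned}\lambda_{\max}(\mathbf B)-\lambda-\sum_{i<j}g_{ij}\delta_{ij}&=2\sum_{i<j}p_ip_j\big[\cosh(\theta_{ij}+\eta_{ij})-\cosh\theta_{ij}-\eta_{ij}\sinh\theta_{ij}\big]\\&\ge\sum_{i<j}p_ip_j\eta_{ij}^2 .\end{aligned}\tag{3}$$

Moreover, $g_{ij}$ is the partial derivative of $\lambda_{\max}(\mathbf B)$ with respect to $\delta_{ij}$, $i<j$, at $\mathbf B=\mathbf A$.

*Proof:* Let $\mathbf v=\mathbf w(\mathbf B)$. Since $\sum_iu_iw_i=1$,

$$\lambda_{\max}(\mathbf B)=\sum_{i,j}u_iw_i\,b_{ij}\frac{v_j}{v_i}=\sum_{i,j}p_ip_je^{\theta_{ij}+\eta_{ij}}=\sum_{i,j}p_ip_j\cosh(\theta_{ij}+\eta_{ij}),$$

where the last step uses antisymmetry. By (2), $\lambda=\sum_{i,j}p_ip_j\cosh\theta_{ij}$ and $\sum_{i<j}g_{ij}(\psi_i-\psi_j)=0$. These relations give the identity, and $\cosh''\ge1$ gives the inequality.

The normalized Perron vector depends smoothly on the matrix. Hence $\boldsymbol\eta=O(\|\boldsymbol\delta\|)$ as $\boldsymbol\delta\to\mathbf 0$, and the right-hand side of the identity is $O(\|\boldsymbol\delta\|^2)$. This proves the last claim. ∎

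It follows that a completion is optimal in (1) if and only if $g_{ij}=0$ on $\bar E$, that is,

$$\theta_{ij}=0\quad\text{for all }(i,j)\in\bar E.\tag{4}$$

To use (3), the products $p_ip_j$ must be bounded from below. The entries of an optimal completion can lie far outside $[1/S,S]$, so entrywise estimates of its Perron vectors are too weak, and optimality has to be used. Define

$$q_i=\frac{\lambda p_i}{\sum_jp_j},\qquad N=\sum_iq_i^2 .$$

Then $\mathbf q=\sqrt N\,\mathbf p$ and $\sum_iq_i=\lambda$. Equation (2) gives

$$\lambda(q_i-1)=\sum_jq_j(\cosh\theta_{ij}-1).\tag{5}$$

Hence $q_i\ge1$, and

$$p_ip_j\ge1/N\quad\text{for all }i,j.\tag{6}$$

**Lemma 3:**

(a) With $\tau=\lambda-n$, one has $N\le n+2\tau+\tau^2/2$.

(b) Let $G$ be any graph on $V$ such that $a_{ij}\in[1/S,S]$ on its edges and $\theta_{ij}=0$ on all other pairs. Then

$$\sqrt N\le\sqrt n+(c-1)\sqrt\rho\le c\sqrt n .$$

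*Proof:* Let $\omega_{ij}=q_iq_j(\cosh\theta_{ij}-1)$. This matrix is symmetric and nonnegative, with zero diagonal. By (5), its $i$th row sum is $\lambda q_i(q_i-1)$.

(a) The numbers $r_i=q_i-1\ge0$ have sum $\tau$. Each row sum of $[\omega_{ij}]$ is at most the total of the other row sums, so

$$r_i(1+r_i)\le\sum_{j\ne i}r_j(1+r_j)\le(\tau-r_i)(1+\tau-r_i).$$

Thus $r_i\le\tau/2$, and $N=n+2\tau+\sum_ir_i^2\le n+2\tau+\tau^2/2$.

(b) Since $\log a_{ij}=\theta_{ij}+\log z_i-\log z_j$, the convexity of $\cosh$ gives, on every edge,

$$c\ge\cosh(\log a_{ij})\ge\cosh\theta_{ij}+(\log z_i-\log z_j)\sinh\theta_{ij}.$$

Multiply by $q_iq_j$ and sum over the edges in both directions. The sum of the last terms can be extended to all pairs, because $\theta_{ij}=0$ off the edges, and then it vanishes by (2). Also, $\omega_{ij}=0$ off the edges. Therefore

$$\lambda(N-\lambda)=\sum_{i,j}\omega_{ij}\le(c-1)\,\mathbf q^T\mathbf M\mathbf q .$$

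The number $\mathbf q^T\mathbf M\mathbf q$ is at most $\lambda^2$ and at most $\rho N$, hence at most their geometric mean $\lambda\sqrt{\rho N}$. By the Cauchy–Schwarz inequality, $\lambda\le\sqrt{nN}$. So $N\le\sqrt{nN}+(c-1)\sqrt{\rho N}$, and the claim follows. ∎

The last lemma gives estimates in the opposite direction. It uses the inequality

$$\lambda_{\max}(\mathbf F)\le\lambda_{\max}\big((\mathbf F+\mathbf F^T)/2\big)\tag{7}$$

for positive $\mathbf F$, which follows by evaluating the Rayleigh quotient at the Perron vector of $\mathbf F$.

**Lemma 4:** Let $\mathbf p,\boldsymbol\theta$ belong to an optimal completion $\mathbf A(\mathbf x^*)$. Let $\boldsymbol\delta\in\mathbb R^{\bar E}$ and $\mathbf h\in\mathbb R^n$ be such that $\boldsymbol\eta=\boldsymbol\eta(\boldsymbol\delta,\mathbf h)$ satisfies $\theta_{ij}\eta_{ij}=0$ for all $i,j$. If $\log\mathbf x(t)=\log\mathbf x^*+t\boldsymbol\delta$, then

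$$\lambda_{\max}(\mathbf A(\mathbf x(t)))-\lambda^*\le t^2\sum_{i<j}p_ip_j\eta_{ij}^2+O(t^4)\qquad(t\to0).$$

*Proof:* The matrix $\mathbf A(\mathbf x(t))$ is diagonally similar to $[e^{\theta_{ij}+t\eta_{ij}}]$. By the assumption, the symmetric part of the latter has entries $\cosh\theta_{ij}+t^2\eta_{ij}^2/2+O(t^4)$. By (2), $\lambda^*$ is the simple largest eigenvalue of $[\cosh\theta_{ij}]$, with unit eigenvector $\mathbf p$. Apply (7) and the first-order perturbation formula for a simple eigenvalue. ∎

## III. RESULTS

In the first two theorems, $\tau=\lambda^*-n$ and

$$K=\min\Big\{\big(\sqrt n+(c-1)\sqrt\rho\big)^2,\ n+2\tau+\tau^2/2\Big\}\le c^2n .$$

For an optimal solution $\mathbf x^*$ and any $\mathbf x>\mathbf 0$, write

$$\varepsilon=\lambda_{\max}(\mathbf A(\mathbf x))-\lambda^*,\qquad\boldsymbol\delta=\log\mathbf x-\log\mathbf x^*,\qquad\boldsymbol\psi=\log\mathbf w(\mathbf A(\mathbf x))-\log\mathbf w(\mathbf A(\mathbf x^*)).$$

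**Theorem 1:** Let $G$ be connected. Then (1) has an optimal solution $\mathbf x^*$, and every $\mathbf x>\mathbf 0$ satisfies

$$\varepsilon\ \ge\ \frac{\mu}{nK}\|\boldsymbol\delta\|^2\ \ge\ \frac{\mu}{c^2n^2}\|\boldsymbol\delta\|^2 .\tag{8}$$

In particular, $\mathbf x^*$ is unique. The single entries and the weights satisfy

$$\delta_{ij}^2\le(1+R_{ij})K\varepsilon\qquad\text{for }(i,j)\in\bar E,\tag{9}$$

$$\|\boldsymbol\psi\|_\circ^2\le K\varepsilon/\mu,\qquad(\psi_i-\psi_j)^2\le R_{ij}K\varepsilon\qquad\text{for all }i\ne j.\tag{10}$$

*Proof:* Connectedness is used only in the last paragraph. Let $\Lambda=\lambda_{\max}(\mathbf A(\mathbf 1))$, and consider a completion with eigenvalue at most $\Lambda$ and Perron vector $\mathbf w$. By the eigenvector equation and reciprocity, all its entries satisfy $1/\Lambda\le a_{ij}w_j/w_i\le\Lambda$. Hence $w_i/w_j\le(\Lambda S)^{n-1}$ within each component of $G$.

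A diagonal similarity that is constant on components changes neither the known entries nor the eigenvalue. It can be chosen so that $w_i=1$ at one vertex of each component. After this, $\log\mathbf x$ lies in a bounded set that depends only on $n$, $S$ and $\Lambda$. By continuity, the minimum in (1) is attained.

By (4), both parts of Lemma 3 apply to $\mathbf A(\mathbf x^*)$, so $N\le K$. Apply Lemma 2 to $\mathbf A(\mathbf x^*)$ and $\mathbf B=\mathbf A(\mathbf x)$. The linear term vanishes, since $\delta_{ij}=0$ on $E$ and $g_{ij}=0$ on $\bar E$. With $\boldsymbol\eta=\boldsymbol\eta(\boldsymbol\delta,\boldsymbol\psi)$, inequality (6) gives

$$\varepsilon\ge\sum_{i<j}p_ip_j\eta_{ij}^2\ge\|\boldsymbol\eta\|^2/K.\tag{11}$$

Now (8) and (9) follow from $\|\boldsymbol\eta\|^2\ge Q(\boldsymbol\delta)$ and Lemma 1. Keeping only the terms on $E$ gives $\|\boldsymbol\eta\|^2\ge\boldsymbol\psi^T\mathbf L\boldsymbol\psi$, which yields (10). ∎

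Without connectedness, the same argument bounds the distance from the optimal set.

**Theorem 2:** Let $G$ have $s$ components. Then (1) has an optimal solution $\mathbf x^*$, and every $\mathbf x>\mathbf 0$ satisfies

$$\varepsilon\ge\frac{\mu_+}{nK}\min_{\boldsymbol\delta'\in T}\|\boldsymbol\delta-\boldsymbol\delta'\|^2 .$$

The logarithms of the optimal solutions form the $(s-1)$-dimensional affine set $\log\mathbf x^*+T$.

*Proof:* Existence and (11) were proved for arbitrary graphs, and the inequality follows from Lemma 1. It shows that $\boldsymbol\delta\in T$ for every optimal $\mathbf x$. Conversely, if $\boldsymbol\delta\in T$, then $\mathbf A(\mathbf x)$ is diagonally similar to $\mathbf A(\mathbf x^*)$. ∎

**Remark.** Let $G$ be connected, and let $\mathbf x^*$ minimize the eigenvalue over a set $X$ that is convex in logarithmic coordinates, such as the boxes of [1,23]. Then the linear term in (3) is nonnegative on $X$. Hence (8)–(10) hold on $X$, apart from the second inequality of (8), with $\lambda^*$ the constrained minimum and $K=n+2\tau+\tau^2/2$. If $X\subseteq[1/S,S]^d$, one may also take $K=c^2n$, by Lemma 3(b) for the complete graph.

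The sharpness of (8) is considered next. For a connected, non-complete graph $G$, let $\kappa(G,S)$ be the largest number $\kappa$ such that $\varepsilon\ge\kappa\|\boldsymbol\delta\|^2$ for all completions of all matrices with graph $G$ and known entries in $[1/S,S]$.

**Theorem 3:** Let $S\ge1$.

(a) For every connected, non-complete graph,

$$\Big(1+(c-1)\sqrt{\rho/n}\Big)^{-2}\le\frac{n^2\kappa(G,S)}{\mu}\le1 .$$

In particular, $\kappa(G,1)=\mu/n^2$. For fixed $S$, one has $\kappa(G,S)=(1+o(1))\mu/n^2$ along every sequence of such graphs with $m=o(n^2)$.

(b) The infimum of $n^2\kappa(G,S)/\mu$ over the connected, non-complete graphs of all sizes equals $c^{-2}$.

*Proof:* (a) The lower bound is (8). For the upper bound, let all known entries be $1$. Then $\mathbf x^*=\mathbf 1$, $\boldsymbol\theta=\mathbf 0$ and $p_i^2=1/n$. Lemma 4, with the best $\mathbf h$, gives $\kappa\le Q(\boldsymbol\delta)/(n\|\boldsymbol\delta\|^2)$ for every $\boldsymbol\delta\ne\mathbf 0$. So $\kappa\le\mu/n^2$ by Lemma 1. The last claim follows from $\rho\le\sqrt{2m}$.

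(b) The infimum is at least $c^{-2}$ by (8), and by (a) it may be assumed that $S>1$.

The following *test matrices* are used here and in the next proof. Take a subgraph of $G$ on a set $U$ of $k$ vertices, oriented so that every in-degree and out-degree equals $r\ge1$. Put $a_{ij}=S$ and $a_{ji}=1/S$ for its arcs $(i,j)$. Put $1$ in all other positions, including the missing ones. By the intermediate value theorem there is a $\beta>1$ with

$$(k\beta+n-k)(\beta-1)=2r(c-1)\beta .\tag{12}$$

By (12), the vector that equals $\beta$ on $U$ and $1$ elsewhere is both a left and a right eigenvector, with eigenvalue $k\beta+n-k$. It is therefore the vector $\mathbf q$, and $\mathbf z$ is constant. Thus $\theta_{ij}=\log a_{ij}$, the completion by ones is optimal by (4), and

$$p_ip_j=\frac{q_iq_j}{k\beta^2+n-k}.\tag{13}$$

Now let $n\ge5$ be odd, and let $(1,2)$ be the only missing pair, so that $\mu=n-2$. Take a regular tournament on $U=\{3,\dots,n\}$. (Such tournaments also maximize $\lambda_{\max}$ on a bounded scale [5].) Here $k=n-2$ and $2r=k-1$, so

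$$\beta-1=(c-1)\frac{(k-1)\beta}{k\beta+2}\to c-1\qquad(n\to\infty).$$

Lemma 4 with $\delta_{12}=1$ and $\mathbf h=\mathbf 0$ gives $\kappa\le1/(k\beta^2+2)$. Hence $n^2\kappa/\mu\le c^{-2}+o(1)$. ∎

For a fixed graph, the dependence on the scale is decided by the cycles. Call a cycle $Z$ of $G$ *covering* if the vertices outside $Z$ are pairwise adjacent and each of them has a neighbour on $Z$.

**Theorem 4:** Let $G$ be connected and not complete.

(a) If $G$ is a tree or a cycle, then $\kappa(G,S)=\mu/n^2$ for all $S\ge1$.

(b) If $G$ is neither a tree nor a cycle, and all its cycles are covering, then $\kappa(G,S)=\Theta(S^{-1})$.

(c) If some cycle of $G$ is not covering, then $\kappa(G,S)=\Theta(S^{-2})$.

In (b) and (c), $S\to\infty$ and the implied constants depend only on $G$.

*Proof:* (a) A diagonal similarity preserves $\varepsilon$ and $\boldsymbol\delta$. On a tree, it can make all known entries $1$. On a cycle, it can make all entries in one direction around the cycle equal. After numbering the cycle in order, the completion by ones is circulant in both cases, so its left and right Perron vectors are constant. It is optimal by (4), and $p_ip_j=1/n$. The first inequality of (11) and Lemma 1 give $\kappa\ge\mu/n^2$. Theorem 3(a) gives equality.

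*Upper bounds in (b) and (c).* Take the test matrix of an oriented cycle $Z$, with $r=1$. By (12), $\beta\ge1+2(c-1)/n\ge S/n$. By (13), $p_ip_j\le1/\beta$ if at least one of $i,j$ is outside $Z$, and $p_ip_j\le1/\beta^2$ if both are.

In case (b), let $Z$ be a shortest cycle. It has no chord and $G$ is not a cycle, so some vertex is outside $Z$. Suppose that no missing pair has an end outside $Z$. Then that vertex is adjacent to all others, so $G$ contains a triangle and $Z$ is a triangle. But then $G$ is complete, a contradiction. Hence some missing pair has an end outside $Z$. Lemma 4, with the unit vector of this pair and $\mathbf h=\mathbf 0$, gives $\kappa\le n/S$.

In case (c), let $Z$ be a cycle that is not covering. If two vertices outside $Z$ are not adjacent, the same argument gives $\kappa\le n^2/S^2$. Otherwise some vertex $l$ outside $Z$ has no neighbour on $Z$. Take $\mathbf h=\mathbf e_l$ and $\delta_{ij}=h_i-h_j$ on $\bar E$. Then $\|\boldsymbol\delta\|\ge1$, while $\boldsymbol\eta$ is $\pm1$ on the edges at $l$ and zero elsewhere. These edges have both ends outside $Z$, so Lemma 4 gives $\kappa\le n^3/S^2$.

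*Lower bounds.* In case (c), use (8) and $c\le S$.

In case (b), consider the optimal completion of any matrix with graph $G$ and known entries in $[1/S,S]$. If $N<4n$, then (6), (11) and Lemma 1 give $\varepsilon\ge\mu\|\boldsymbol\delta\|^2/(4n^2)$, which suffices.

Assume that $N\ge4n$, and choose $i$ with $p_i^2\ge1/n$. Then $q_i\ge2$, so $q_i-1\ge q_i/2$. Multiply (5) by $2q_i/N$ and use $\cosh\theta-1\le|\sinh\theta|$. This gives

$$\sum_j|g_{ij}|\ge\lambda^*p_i^2\ge\lambda^*/n .$$

By (2) and (4), the positive entries of $\mathbf g$ form a circulation on an orientation of a subgraph of $G$. Its outflow at $i$ is at least $\lambda^*/(2n)$. A nonnegative circulation on at most $m$ arcs is a sum of at most $m$ flows along directed cycles, by the usual flow decomposition [12]. So on some directed cycle $Z$, every arc $(j,l)$ satisfies

$$\frac{\lambda^*}{2nm}\le g_{jl}\le2p_jp_l\cosh\theta_{jl}\le2\lambda^*p_j^2,$$

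where the last step uses (2). Thus $p_j\ge1/(2\sqrt{nm})$ on $Z$. Every vertex has $p_l\ge1/\sqrt N\ge1/(c\sqrt n)$. Consequently,

$$p_jp_l\ge\frac1{2cn\sqrt m}\quad\text{for every pair that meets }Z.$$

Since $Z$ is covering, every missing pair meets $Z$, and the edges that meet $Z$ form a connected spanning subgraph. For a missing pair, expand $\psi_j-\psi_l$ in $\delta_{jl}=\eta_{jl}+\psi_j-\psi_l$ along a path of this subgraph. This writes $\delta_{jl}$ as a signed sum of at most $n$ distinct coordinates of $\boldsymbol\eta$, all on pairs that meet $Z$. By the Cauchy–Schwarz inequality and (11), $\delta_{jl}^2\le2cn^2\sqrt m\,\varepsilon$. Hence $\varepsilon\ge\|\boldsymbol\delta\|^2/(2dn^2\sqrt m\,S)$. ∎

Thus every connected graph gives uniqueness, but among the non-complete ones only trees and cycles give a growth constant independent of the data. The graph $K_{3,3}$ belongs to case (b). The graph of the example below belongs to case (c), because its cycle $2,4,5$ avoids the missing pair $(1,3)$.

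Theorem 1 is now applied to the number of comparisons. Measure the distance of two weight vectors by

$$\operatorname{dist}(\mathbf w,\mathbf w')=\|\log\mathbf w-\log\mathbf w'\|_\circ/\sqrt n .$$

Let $\mathbf B$ be an unknown complete matrix with entries in $[1/S,S]$ and $CI\le\gamma$. A deterministic procedure asks for entries of $\mathbf B$, possibly depending on earlier answers, and returns a positive vector $\hat{\mathbf w}$. Let $m^*(n,\gamma,\sigma)$ be the least number of questions with which some procedure guarantees $\operatorname{dist}(\hat{\mathbf w},\mathbf w(\mathbf B))\le\sigma$ for all such $\mathbf B$.

**Theorem 5:** Fix $S>1$. If $n\to\infty$, $\sigma\to0$, $\gamma/\sigma^2\to0$ and $n\gamma/\sigma^2\to\infty$, then

$$m^*(n,\gamma,\sigma)=(1+o(1))\,\frac{\gamma}{\sigma^2}\cdot\frac{n(n-1)}2 .$$

This value is attained asymptotically by solving (1) on a regular graph chosen in advance and returning the Perron vector of the optimal completion.

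*Proof:* Fix $0<\xi<1$.

For the upper bound, let $r$ be the least even integer with $r\ge(1+\xi)n\gamma/\sigma^2$. Then $r\to\infty$ and $r=o(n)$. With probability tending to one, all nontrivial adjacency eigenvalues of a uniform random $r$-regular graph are $O(\sqrt r)$. This is proved in [8] for $r=O(n^{2/3})$ and in [24] for $n^{2/3}\le r\le n/2$. So there is an $r$-regular graph with $\mu\ge(1-o(1))r$.

For this graph $\rho=r$, hence $K\le(1+o(1))n$. The matrix $\mathbf B$ is a completion of the answers, with $\varepsilon\le\lambda_{\max}(\mathbf B)-n\le n\gamma$. By (10), for large $n$,

$$\operatorname{dist}(\hat{\mathbf w},\mathbf w(\mathbf B))^2\le K\gamma/\mu\le(1+o(1))\,n\gamma/r\le\sigma^2 .$$

The number of questions is $nr/2=(1+\xi+o(1))\gamma n^2/(2\sigma^2)$.

For the lower bound, suppose that $(1-\xi)\gamma n^2/(2\sigma^2)$ questions suffice for infinitely many $n$. Answer $1$ to every question. Let $G$ be the graph of the $m$ pairs asked, so that $m=o(n^2)$. By averaging over balanced partitions, there is an $\mathbf h\in\{-1,1\}^n$ with $|\sum_ih_i|\le1$ such that $h_i\ne h_j$ on at most $(1/2+o(1))m$ edges.

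For $t=\pm\sigma\sqrt{1+\xi}$, let $\mathbf B^t$ have entries $1$ on $E$ and $e^{t(h_i-h_j)}$ elsewhere. Both matrices agree with the answers, and their entries lie in $[1/S,S]$ for large $n$. The similar matrix $\mathbf F=[b^t_{ij}e^{t(h_j-h_i)}]$ has entries $e^{\pm2t}$ on the edges with $h_i\ne h_j$, and $1$ elsewhere.

Let $\mathbf v$ and $\mathbf v'$ be the Perron vectors of $\mathbf F$ and of its symmetric part, normalized to have mean $1$. In each of them, the ratio of two components is at most $e^{4|t|}$, so all components are $1+o(1)$ uniformly. Summing the eigenvector equations of $\mathbf v'$ and using (7) gives

$$\lambda_{\max}(\mathbf B^t)-n\le(1+o(1))\frac mn(\cosh2t-1)=(2+o(1))\frac{mt^2}n .$$

Hence $CI(\mathbf B^t)\le(1-\xi^2+o(1))\gamma$, and both matrices are admissible for large $n$.

The eigenvector equation of $\mathbf v$ gives $\lambda_{\max}(\mathbf F)v_i=n+O(|t|\deg i)$. Since $\sum_i(\deg i)^2\le2mn$,

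$$\|\log\mathbf v\|_\circ^2/n=O(t^2m/n^2)=o(t^2).$$

Up to an additive constant, $\log\mathbf w(\mathbf B^t)=t\mathbf h+\log\mathbf v$. So the two Perron vectors are at distance $(2+o(1))|t|$, which exceeds $2\sigma$ for large $n$. The procedure returns the same vector for both matrices, a contradiction. Since $\xi$ is arbitrary, the theorem follows. ∎

**Remark.** For connected $G$, the same estimates give a stopping rule for any algorithm for (1), such as the cyclic coordinate method [18] used in [6,7]. At the current point $\mathbf x$, let $\mathbf g_{\bar E}$ be the gradient of Lemma 2 restricted to $\bar E$. Put $\tau'=\lambda_{\max}(\mathbf A(\mathbf x))-n$ and $K'=n+2\tau'+\tau'^2/2\ge K$. Lemmas 1–3 with base matrix $\mathbf A(\mathbf x)$ give

$$\varepsilon\le\|\mathbf g_{\bar E}\|\,\|\boldsymbol\delta\|-\frac{\mu}{nK'}\|\boldsymbol\delta\|^2 .$$

Combining this with (8), and maximizing the right-hand side over $\|\boldsymbol\delta\|$, gives respectively

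$$\|\boldsymbol\delta\|\le\frac{nK'}{2\mu}\|\mathbf g_{\bar E}\|,\qquad\varepsilon\le\frac{nK'}{4\mu}\|\mathbf g_{\bar E}\|^2 .$$

Both bounds can be computed without knowing $\mathbf x^*$.

**Example.** The following matrix is taken from [6]. Decimal values are rounded.

$$\mathbf C=\begin{pmatrix}1&2&*&*&8\\1/2&1&3&6&7\\ *&1/3&1&4&*\\ *&1/6&1/4&1&5\\1/8&1/7&*&1/5&1\end{pmatrix}$$

The optimum reported there is $(x_{13},x_{14},x_{35})=(2.24,\,5.41,\,5.67)$, with weights $(0.392,\,0.323,\,0.177,\,0.076,\,0.032)$. This gives $\lambda^*\approx5.366$ and $K\approx5.80$. The graph has $R_{13}=8/7$, $R_{23}=R_{34}=13/21$ and $R_{45}=4/7$.

Every completion that passes Saaty's ten percent rule has $\lambda_{\max}\le5.45$, so $K\varepsilon<0.5$. By (9), its entry $x_{13}$ is within a factor $2.82$ of the optimal value. By (10), each of $w_2/w_3$, $w_3/w_4$ and $w_4/w_5$ is within a factor $1.75$ of its value at the optimum, and these three values exceed $1.8$. Hence every acceptable completion has $w_2>w_3>w_4>w_5$.

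## IV. DISCUSSION

Three practical questions were left open in [6]. The results above answer parts of each.

1. *The number of comparisons.* In the regime of Theorem 5, a fraction $\gamma/\sigma^2$ of all pairs is asymptotically necessary and sufficient, and no deterministic method improves on the incomplete Eigenvector Method. This concerns guaranteed accuracy only. It does not cover average accuracy, or randomized procedures that are allowed to fail. For a given matrix of any size, (10) provides a sufficient condition under which further acceptable answers cannot change the ranking.

2. *The choice of pairs.* By Theorem 3(a), for a fixed scale and $m=o(n^2)$, maximizing the growth constant is asymptotically the same as maximizing the algebraic connectivity. This agrees with the criterion of [19] for least squares ranking, and it complements the small-diameter designs of [22].

3. *Jumps of inconsistency.* Suppose that the graph is already connected and the value $b$ is entered for a missing pair $(i,j)$. The new optimal matrix is a completion of the old data. By (9), $\lambda^*$ therefore increases by at least
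$$\frac{\log^2(b/x^*_{ij})}{(1+R_{ij})K}.$$
If the old data have a consistent completion, then $K=n$, and Lemmas 1 and 4 show that this bound is asymptotically exact as $b\to x^*_{ij}$. Thresholds for misprints should thus take the effective resistance of the pair into account.

The exact value of $\kappa(G,S)$ for $S>1$ is not determined here, except for trees and cycles.

## V. CONCLUSION

On a connected graph, the uniqueness of the eigenvalue-optimal completion follows from a global quadratic growth inequality, in which connectedness appears as the algebraic connectivity. For known entries in $[1/S,S]$, the factor $c^{-2}$ of this inequality is the best one valid for all graphs, and for a fixed scale it can be replaced by $1-o(1)$ when $m=o(n^2)$.

For each connected, non-complete graph, the order of the best constant in $S$ is determined by a condition on its cycles. The same estimates bound single entries and weights, and they give a stopping rule for the computation of the optimum.
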